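# Three instrument values identify the distribution-free sample selection model

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies treatment evaluation under nonignorable sample selection when the instrument for selection has finite support. We keep the additive selection index of Heckman's model, but leave unknown the link function, the outcome distribution, and the way in which outcome and instrument enter the index. We determine how many instrument values identification requires. If the outcome index has full support, three values identify the distribution of every potential outcome in the total population, and two do not. This holds for a nonparametric class of log-concave links that includes the probit and the logit, and it needs no effect homogeneity. If outcomes are separable in the unobservable, three treatment arms can replace the instrument. If the outcome index is bounded, three values fail. Four then succeed for almost all instrument effects, under a range condition and a curvature condition that we verify for the probit. In this case we also construct a root-$n$ consistent and asymptotically normal estimator of mean potential outcomes, although all selection probabilities are bounded away from one.

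## 1 Introduction

Wages are recorded only for those who work, and survey outcomes only for those who respond. When such selection is related to the outcome, researchers look for an instrument that shifts selection alone. The available instruments typically take few values, such as the number of young children or a handful of randomized response incentives. Nonparametric theory asks for more. Bia, Huber, and Lafférs (2020) develop double machine learning for this problem. They note that their control function approach generally needs a continuous instrument, and they impose effect homogeneity to reach the total population. Yet their application uses the number of young children. Moreover, control function assumptions restrict only contrasts, since adding a constant to all potential outcomes of never-selected units changes nothing observable.

In this paper, we ask whether a discrete instrument can recover the outcome distribution in the total population without any distribution being specified. Conditional on treatment and covariates, we consider the model

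$$\Pr(S=1\mid Y,Z)=F\big(a(Y)+b(Z)\big),\qquad Y\perp Z, \tag{1}$$

where $S$ indicates that the outcome $Y$ is observed and $Z$ is the instrument. In Heckman (1979), $F$ is the normal distribution function, $a$ is linear, and $Y$ is normal. Here $F$, $a$, $b$, and the law of $Y$ are all unknown. Under the conditions stated below, the answer is as follows.

| Support of $a(Y)$ | Not identified | Identified |
|---|---|---|
| real line | 2 values (Theorem 3a) | 3 values (Theorem 1) |
| compact interval | 3 values (Theorem 3b) | 4 values (Theorem 2), at rate root-$n$ (Theorem 4) |

One cannot differentiate with respect to a discrete instrument, so both positive results rest on global arguments. With three values, we show that any rival explanation of the data errs in the same direction at every outcome value. Its inverse probability weights therefore cannot average to one. With four values, we show that three observable equations reveal which outcome values exactly offset the shifts of the instrument.

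Our paper is related to several strands of research. Control function methods such as Ahn and Powell (1993) and Das, Newey, and Vella (2003) identify regression functions up to a constant. Kim and Lee (2025) replace the exclusion restriction by a continuous covariate and nonlinear selection. The constant is usually recovered from observations whose selection probability approaches one, generally at rates slower than root-$n$; see Chamberlain (1986), Andrews and Schafgans (1998), and Arulampalam, Corradi, and Gutknecht (2023). Arellano and Bonhomme (2017) instead extrapolate from a continuous instrument by means of an analytic copula.

The point identification results that we know of for discrete instruments specify the functional form of selection. Lee (1983) uses a Gaussian copula, and Brinch, Mogstad, and Wiswall (2017) use polynomial marginal treatment responses. Closest to us are two further studies. Sun et al. (2018) identify (1) when $F$ is known to be logistic. Chernozhukov, Fernández-Val, and Luo (2026) need only a binary instrument, provided that it leaves a local Gaussian correlation unchanged. Their model and ours are not nested. We know of no earlier result for a finitely supported instrument and an unknown link.

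Several ideas are borrowed. Iterating the maps generated by a discrete instrument goes back to Torgovitsky (2015) and D'Haultfœuille and Février (2015), who study continuous endogenous regressors. There the maps are observed quantile transformations, whereas finding them is the main difficulty here. The difference equation behind Theorem 1 resembles that of the discrete shocks of Jennings (1974), and we treat it by a maximum principle and doubling of variables. The equations behind Theorem 2 are Kolmogorov's cycle conditions for reversibility. Their linearization is a Menelaus configuration, whose connection with Schwarzian equations is known from Konopelchenko and Schief (2002).

Section 2 introduces the model. Sections 3 and 4 establish identification with three and four values, and Section 5 shows that these numbers are minimal. Section 6 treats estimation and Section 7 concludes. All proofs are in the appendices.

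## 2 The selection model

Let $D$ be a treatment with finite support, $Y(d)$ the potential outcomes, and $Y=Y(D)$. Let $X$ be pre-treatment covariates of any dimension. We write $W=(Y,M)$, where $M$ is a possibly empty vector of post-treatment covariates. The variables $(D,X,Z,S)$ are always observed, and $W$ is observed if $S=1$.

**Assumption 1 (treatment selection on observables):**
For all $d$, $Y(d)\perp D\mid X$, $p_d(X)=\Pr(D=d\mid X)>0$, and $E|Y(d)|<\infty$.

**Assumption 2 (discrete instrument and additive index):**
(a) $S=I\{\varepsilon\le a(D,X,W)+b(D,X,Z)\}$.
(b) Given $(D,X)$, the variables $W$, $Z$, $\varepsilon$ are mutually independent, and the distribution function of $\varepsilon$ is continuous and strictly increasing on $\mathbb R$.
(c) Given $(D,X)$, the instrument takes $K$ values, at which $b$ takes $K$ distinct values.

This is a threshold crossing model with unobservable $V=\varepsilon-a(D,X,W)$. The substantive restriction is that $V$ depends on the outcome through a regression with an independent error. It holds under any nondegenerate Gaussian copula, including the simulation designs of Bia, Huber, and Lafférs (2020). Nothing ties the treatment arms together, so effects may be arbitrarily heterogeneous and selection need not be monotone in $D$. Selection may depend on $M$ and on the missing outcome at the same time.

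We now fix $(D,X)=(d,x)$ and drop it from the notation. Subsequent assumptions apply to each such cell. A *structure* $(P,F,a,b)$ consists of the law $P$ of $W$, a continuous and strictly increasing distribution function $F$, an index $a$, and thresholds $b_0<\dots<b_{K-1}$. The order of the thresholds is revealed by $\Pr(S=1\mid Z=z)$. The data identify the measures

$$G_z(dw)=\Pr(W\in dw,S=1\mid Z=z)=F(a(w)+b_z)\,P(dw).$$

Two structures are *observationally equivalent* if they generate the same $G_z$. Put $L=-\log F$, and write $\rho=L''$ when it exists. If $(\tilde P,\tilde F,\tilde a,\tilde b)$ is observationally equivalent to $(P,F,a,b)$, then $P$ and $\tilde P$ have the same null sets, and almost surely

$$\tilde L(\tilde a(w)+\tilde b_z)=L(a(w)+b_z)+h(w)\ \text{ for all } z,\qquad h=\log\frac{d\tilde P}{dP}. \tag{2}$$

Identification of $P$ means that $h=0$. By Assumption 1, averaging the $Y$-marginal of $P$ over $X$ then gives the law of $Y(d)$. This identifies $E[Y(d)]$, the average treatment effect (ATE) $\Delta=E[Y(d)-Y(d')]$, and all quantile treatment effects.

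## 3 Identification with three instrument values

**Assumption 3 (full support):**
The support of $a(W)$ is $\mathbb R$.

**Assumption 4 (log-concave link with a regular left tail):**
$L\in C^2(\mathbb R)$, $\rho>0$, and $\log\rho$ is uniformly continuous on $(-\infty,0]$.

Assumption 3 holds in Heckman's model whenever the correlation is not zero. It does not require a strong instrument, as the probabilities $\Pr(S=1\mid Z=z)$ may be any distinct numbers in $(0,1)$. Assumption 4 covers the probit, the logit, both extreme value links, and all their positive powers.

**Theorem 1**
*Let $K=3$ and let $(P,F,a,b)$ satisfy Assumptions 3 and 4. Then every observationally equivalent structure that satisfies Assumption 3 has $\tilde P=P$. In particular, under Assumptions 1–4, the law of each $Y(d)$ and the ATE in the total population are identified.*

Appendix A.1 contains the proof. The rival link need not be smooth or log-concave, and its thresholds may be spaced differently.

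For intuition, take $L(t)=e^{-t}$. Replacing each $e^{-b_z}$ by $e^{-b_z}+c$ solves the first equation in (2) with $h=ce^{-a}$. The likelihood ratios between the $G_z$ therefore do not reveal the spacing of the thresholds. However, $h$ has one sign, so $\int e^h\,dP=1$ forces $c=0$. The proof shows that $h$ has one sign for every rival link and every rival spacing.

Missingness at random, where $a$ is constant, can be added to the model at no cost. In that case $dG_1/dG_0$ is a constant larger than one, whereas under Assumption 3 it takes values arbitrarily close to one. The theorem also applies to an endogenous binary treatment. If $Y(d)$ and $S=I\{D=d\}$ satisfy (1) and Assumptions 3 and 4 for $d=0,1$, a three-valued instrument identifies the ATE.

Bia, Huber, and Lafférs (2020) motivate effect homogeneity by a separable outcome equation. Under separability, the treatment itself can supply the three values.

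**Corollary 1**
*Suppose that, given $X$, we have $Y(d)=\eta(d)+U$ and $S=I\{\varepsilon\le a(U)+b(D,Z)\}$, with $U$, $\varepsilon$, and $(D,Z)$ mutually independent and $p_d(X)>0$. Let $a$ be an increasing bijection of $\mathbb R$, let $U$ have support $\mathbb R$ with $E[e^{cU}]<\infty$ for some $c>0$, and let the link satisfy Assumption 4. If $\Pr(S=1\mid D,Z,X)$ takes at least three values given $X$, then the law of each $Y(d)$ is identified within this model.*

Thus a binary treatment and a binary instrument can suffice, and so can three treatment arms with no instrument at all. The proof in Appendix A.2 combines Theorem 1 with the tail argument of D'Haultfœuille and Maurel (2013), which by itself gives only the differences $\eta(d)-\eta(d')$.

## 4 Identification with four instrument values and a bounded index

Theorem 1 uses the tails of $a(W)$. A fourth instrument value makes them unnecessary.

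**Assumption 5 (bounded index):**
$F$ is strictly log-concave, and the support $\mathcal I$ of $a(W)$ is a compact interval of length at least $2(b_{K-1}-b_0)$.

**Assumption 6 (curvature and spacing):**
(a) On $\mathcal I+[b_0,b_{K-1}]$, we have $L\in C^5$ and $\rho>0$, and the derivative of
$$\mathcal S=(\log\rho)''-\tfrac12\{(\log\rho)'\}^2$$
has no zero.
(b) At least one ratio $(b_j-b_0)/(b_{K-1}-b_0)$ is irrational.

By Assumption 5, the outcome moves the index at least twice as much as the instrument does. The function $\mathcal S$ is the Schwarzian derivative of $L'$. Assumption 6(a) is preserved by $C^5$-small perturbations, and Appendix B.2 shows that the probit satisfies it on all of $\mathbb R$. The logit has constant $\mathcal S$ and is covered only by Theorem 1.

For $t_0\le t_1\le t_2\le t_3$ in $\mathcal I$, put $\Lambda_{ij}=L(t_i+b_j)-L(t_j+b_i)$ and consider the equations

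$$\Lambda_{0i}+\Lambda_{ij}+\Lambda_{j0}=0,\qquad 1\le i<j\le3. \tag{3}$$

They are observable. If $G_z$ has density $g_z$ and $t_i=a(w_i)$, the unknown density of $W$ cancels and (3) becomes

$$g_i(w_0)\,g_j(w_i)\,g_0(w_j)=g_j(w_0)\,g_i(w_j)\,g_0(w_i),\qquad 1\le i<j\le3. \tag{4}$$

**Lemma 1**
*Under Assumption 6(a), equations (3) hold if and only if either all $t_i$ are equal or all $t_i-b_i$ are equal. At a solution of the second kind, the kernel of their Jacobian is spanned by $(1,1,1,1)$.*

Hence the nontrivial solutions of (4) are exactly the quadruples of outcomes whose indices are spaced like the thresholds.

**Theorem 2**
*Let $K=4$ and let $(P,F,a,b)$ satisfy Assumptions 5 and 6. Then every observationally equivalent structure that satisfies Assumption 5 has $\tilde P=P$. In particular, under Assumptions 1, 2, 5, and 6, the law of each $Y(d)$ and the ATE are identified.*

Theorem 2 is proved in Appendix A.3 and Lemma 1 in Appendix B.1.

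## 5 Failure of identification with fewer values

**Theorem 3**
*Let $W=Y$.*

*(a) Let $K=2$, let $F$ be the probit link, let $Y$ be normal, and let $a$ be affine and nonconstant. The means of the observationally equivalent structures that satisfy Assumptions 3 and 4 fill a neighborhood of $E[Y]$.*

*(b) Let $K=3$, $L\in C^\infty(\mathbb R)$, and $\rho>0$. Let Assumption 5 hold with strict inequality, and let Assumption 6(a) hold. Then there is an observationally equivalent structure with the same properties, the same thresholds, and $\tilde P\ne P$.*

*(c) Part (b) holds for any $K\ge2$ if Assumption 6(b) fails.*

See Appendix A.4 for the proof. By part (a), the tails alone do not identify the mean, even when the data come from Heckman's model. By parts (b) and (c), neither the fourth value nor the irrational spacing can be dropped from Theorem 2.

## 6 Estimation of the counterfactual with four instrument values

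Consider an i.i.d. sample of size $n$ from one cell, with $n_z$ observations at $Z=z$. We estimate $\mu=\int y\,dP$. Normalize $b_0=0$ and $b_3=1$, and put $\gamma_k=\max_{j=1,2}\operatorname{dist}(kb_j,\mathbb Z)$. Let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$.

**Algorithm 1: Estimation of $\mu$ based on equation (4)**

1. For each $z$, compute $\hat g_z(y)=n_z^{-1}\sum_{i:Z_i=z}S_i\sum_{l\le N}\ell_l(Y_i)\ell_l(y)$.
2. For each $v\in[0,1]$, solve (4) with $\hat g$ in place of $g$, over $0\le y_0\le\dots\le y_3\le1$ subject to $(1-v)y_0=v(1-y_3)$. Let $\hat y(v)$ be the solution with the largest $y_3-y_0$.
3. Let $\hat u$ minimize, over polynomials $p$ of degree at most $N$ with $\int_0^1p=0$,
$$\sum_{j=1}^3\int_0^1\Big\{p(\hat y_j(v))-p(\hat y_0(v))-\log\frac{\hat g_j(\hat y_0(v))}{\hat g_0(\hat y_0(v))}\Big\}^2dv .$$
4. Set $\hat\mu=\int y\,\hat g_0e^{-\hat u}\,dy\big/\int\hat g_0e^{-\hat u}\,dy$. If any step is not well defined, set $\hat\mu=0$.

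Step 3 estimates $\log F(a(y))$ up to a constant, and step 4 is normalized inverse probability weighting.

**Assumption 7 (regularity conditions):**
(a) $W=Y$ has a positive density $f\in C^\infty[0,1]$, the functions $a$ and $L$ are $C^\infty$, and $a'>0$ on $[0,1]$.
(b) $\sum_{k\ge1}(k\gamma_k)^{-2}<\infty$.
(c) $N\asymp n^{\kappa}$ for some $0<\kappa<1/40$.

If $a'<0$, which is visible from $g_3/g_0$ being increasing, one works with $1-Y$. Part (b) holds for Lebesgue almost all $(b_1,b_2)$. Indeed, the integral of $\gamma_k^{-4/3}$ over the unit square is finite and does not depend on $k$. Hence $\sum_k(k\gamma_k)^{-4/3}<\infty$ almost everywhere, which implies (b).

**Theorem 4**
*Under Assumptions 2, 5, 6, and 7 with $K=4$, there are $\xi_0,\dots,\xi_3\in L^2[0,1]$ such that*
$$\sqrt n(\hat\mu-\mu)\to \mathcal N(0,\sigma^2),\qquad 0<\sigma^2=\sum_z\frac{\operatorname{Var}(S\xi_z(Y)\mid Z=z)}{\Pr(Z=z)}<\infty .$$
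*If also Assumption 1 holds and $X$ has finite support, then in the full sample $\hat\Delta=n^{-1}\sum_i(\hat\mu_{d,X_i}-\hat\mu_{d',X_i})$ satisfies*
$$\sqrt n(\hat\Delta-\Delta)\to \mathcal N\Big(0,\ \operatorname{Var}(\mu_{d,X}-\mu_{d',X})+E\Big[\frac{\sigma^2_{d,X}}{p_d(X)}+\frac{\sigma^2_{d',X}}{p_{d'}(X)}\Big]\Big).$$

Appendix A.5 gives the proof. Confidence intervals need no variance formula: one can compute the estimator on a fixed number of equal subsamples and use a $t$-interval, as in Ibragimov and Müller (2010). The limit is pointwise in the structure. We claim no uniformity in the thresholds, since the spacings in Theorem 3(c) are dense.

## 7 Conclusion

With a discrete instrument, the additive index of Heckman's model can identify the outcome distribution without normality. The minimal number of instrument values is three under full support and four under a bounded index. In the latter case, mean potential outcomes are estimable at rate root-$n$. The identification results allow covariates of any dimension, while our estimator requires finitely supported covariates. Rates for the three-value case, efficiency, and a version based on machine learning remain open.

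# Appendices

## A Proofs of theorems

Throughout, $C$ is a generic positive constant. Auxiliary notation is local to each proof.

### A.1 Proof of Theorem 1

**Step 1: Reduction to a sign.** Increasing affine changes of the two index scales preserve all assumptions. We may therefore take $b=(-1,0,\theta)$ and $\tilde b=(-1,0,\tilde\theta)$ with $\theta,\tilde\theta>0$. Put $\delta=\tilde\theta-\theta$ and

$$A(t)=L(t-1)-L(t),\qquad B(t)=L(t)-L(t+\theta).$$

Define $\tilde A,\tilde B$ likewise from $\tilde L$ and $\tilde\theta$. The functions $A$ and $B$ decrease strictly to zero. We extend them to $-\infty$ by their limits.

For every $s\in\mathbb R$ there is $\tau=\tau(s)\in[-\infty,\infty)$ with

$$\tilde A(s)=A(\tau),\qquad \tilde B(s)=B(\tau). \tag{A.1}$$

Indeed, by (2) this holds with $s=\tilde a(w)$ and $\tau=a(w)$ for almost all $w$. By Assumption 3 it thus holds on a dense set of $s$, and it extends to all $s$ by taking subsequential limits. The limit $\tau=+\infty$ is excluded because $\tilde A(s)>0$.

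Let $\psi=L^{-1}\circ\tilde L$, an increasing homeomorphism of $\mathbb R$, and define

$$\sigma(s)=\psi(s)-s,\qquad \alpha(s)=\sigma(s)-\sigma(s-1),\qquad \beta(s)=\sigma(s+\tilde\theta)+\delta-\sigma(s).$$

With $t=\psi(s)$, equation (A.1) reads

$$L(t-1-\alpha)-L(t-1)=A(\tau)-A(t),\qquad L(t+\theta)-L(t+\theta+\beta)=B(\tau)-B(t). \tag{A.2}$$

Hence $\alpha(s)$, $\beta(s)$, and $t-\tau$ have the same sign, and they vanish together. At $s=\tilde a(w)$ we have $h(w)=L(t)-L(\tau)$, which has the opposite sign. Since $\int e^h\,dP=1$, it suffices to prove that $\alpha\ge0$ everywhere or $\alpha\le0$ everywhere.

**Step 2: If $s_n\to-\infty$, then $\alpha(s_n)\to0$ if and only if $\beta(s_n)\to0$.** By Assumption 4, the ratio of $-A'(u)=\int_{u-1}^u\rho$ to $-B'(u)=\int_u^{u+\theta}\rho$ lies in $[1/C,C]$ for $u\le0$. So the two right-hand sides of (A.2) are within a constant factor of each other when $t\le-1$ and $\tau\le0$. This remains true for $\tau>0$, because then

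$$A(t)-A(0)\le A(t)-A(\tau)\le A(t)\le C\{A(t)-A(0)\},$$

and likewise for $B$.

Next, $r(u)=-L'(u)=\int_u^\infty\rho$ satisfies $r(u)\le r(u-1)\le Cr(u)$ for $u\le0$, again by Assumption 4. Thus, as $t\to-\infty$, $r$ is within a constant factor of $r(t)$ on $[t-2,t+\theta+1]$. Divide the absolute value of the first left-hand side in (A.2) by $r(t)$. The result is at least $\min(|\alpha|,1)/C$, and it is at most $C|\alpha|$ if $|\alpha|\le1$. The same bounds hold for the second left-hand side with $\beta$. The claim follows.

**Step 3: A maximum principle.** Let $\mathcal C\subset\mathbb R$ be nonempty, closed, and mapped into itself by $s\mapsto s-1$ and $s\mapsto s+\tilde\theta$. We claim that for all $s_0\in\mathbb R$ and all $s\in\mathcal C$ with $s\ge s_0-1$,

$$\sigma(s)\ge\min_{\mathcal C\cap[s_0-1,s_0]}\sigma\quad\text{if }\delta\ge0,\qquad \sigma(s)\le\max_{\mathcal C\cap[s_0-1,s_0]}\sigma\quad\text{if }\delta\le0. \tag{A.3}$$

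Let $\delta\ge0$, let $c$ be the minimum, and put $\Gamma(s)=\tilde L(s)-L(s+c)$. Then $\Gamma(s)>0$ if and only if $\sigma(s)<c$, and $\Gamma(s)\to0$ as $s\to\infty$. If the claim fails, $\Gamma$ has a rightmost maximizer $s$ on $\mathcal C\cap[s_0-1,\infty)$, and $s>s_0$. From $\Gamma(s-1)\le\Gamma(s)$ we get $\tilde A(s)\le A(s+c)$, so $\tau(s)\ge s+c$. Therefore

$$\tilde B(s)\le B(s+c)\le L(s+c)-L(s+c+\tilde\theta).$$

This says $\Gamma(s)\le\Gamma(s+\tilde\theta)$, a contradiction. For $\delta\le0$, let $c$ be the maximum, take the rightmost minimizer, and reverse the inequalities.

Since $\psi$ is increasing,

$$\sigma(s')\ge\sigma(s)-(s'-s)\qquad\text{for } s'\ge s. \tag{A.4}$$

Apply (A.3) with $\mathcal C=\mathbb R$, using $s_0=s+1$ in the first case and $s_0=s$ in the second. Together with (A.4), this gives, for all $s'\ge s$,

$$\sigma(s')\ge\sigma(s)-1\quad\text{if }\delta\ge0,\qquad\sigma(s')\le\sigma(s)+1\quad\text{if }\delta\le0. \tag{A.5}$$

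**Step 4: The case $\delta\neq0$.** Let $\nu=\operatorname{sign}\delta$. Call $(u,u')$ a pair with gap $k\in\{0,1,\dots\}$ if $u'=u+k(1+\tilde\theta)$, and give it the value

$$\Omega(u,k)=-\nu\{\sigma(u')+k\delta-\sigma(u)\}.$$

We have $\Omega(u,0)=0$, and $\Omega(u,k)\le1-k|\delta|$ by (A.5). Also $\Omega(s-1,1)=-\nu\{\alpha(s)+\beta(s)\}$. So if $\bar\Omega=\sup\Omega$ equals zero, then $\nu\alpha\ge0$ everywhere and we are done. Suppose that $\bar\Omega>0$.

A point $s$ may move left to $s-1$, with increment $\iota=-\alpha(s)$, or right to $s+\tilde\theta$, with increment $\iota=\beta(s)$. Moving both points of a pair with gap $k\ge1$ gives a pair with gap $k-1$, $k$, or $k+1$. In each of the four cases, the value changes by $\nu\iota(u)-\nu\iota(u')$.

Because $\alpha$ and $\beta$ have the same sign, we can always choose the moves so that $\nu\iota(u)\ge0$ and $\nu\iota(u')\le0$. Call this a greedy step. It raises the value by at least

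$$\min(|\alpha(u)|,|\beta(u)|)+\min(|\alpha(u')|,|\beta(u')|). \tag{A.6}$$

Start from a pair of positive value and take greedy steps. The value stays positive, so the gap stays in $[1,1/|\delta|]$. Suppose that the upper point reaches $u'_l$ after $l$ steps, $j$ of them to the right. Summing its increments gives

$$\nu\sigma(u'_l)+j|\delta|\le\nu\sigma(u'_0).$$

By (A.5), $\nu\sigma$ is bounded below on every half-line $[s_1,\infty)$. So $u'_l\ge s_1$ bounds $j$, and then also $l$, because $u_l'=u_0'-l+j(1+\tilde\theta)$. Hence the pair drifts to $-\infty$.

It follows that $\limsup_{u\to-\infty}\Omega(u,k)=\bar\Omega$ for some $k$. Take the smallest such $k$, which is at least one, and take $u_n\to-\infty$ with $\Omega(u_n,k)\to\bar\Omega$. No step can exceed $\bar\Omega$, so (A.6) tends to zero along these pairs. By Step 2, all four increments tend to zero. Now move $u_n$ right and $u_n'$ left. The new pairs have gap $k-1$ and their values tend to $\bar\Omega$. This contradicts the choice of $k$.

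**Step 5: The case $\delta=0$.** By (A.5), $\sigma$ is bounded. The set $\mathcal G=\{-i+j\theta:i,j=0,1,\dots\}$ is a lattice if $\theta$ is rational, and it is dense in $\mathbb R$ otherwise. Let $\mathcal C$ be any translate of its closure, and let $\bar\sigma=\sup_{\mathcal C}\sigma$.

By (A.3), there are $s_n\to-\infty$ in $\mathcal C$ with $\sigma(s_n)\to\bar\sigma$. Then $\max\{-\alpha(s_n),\beta(s_n)\}\le\bar\sigma-\sigma(s_n)\to0$. As $\alpha$ and $\beta$ have the same sign, $\min(|\alpha(s_n)|,|\beta(s_n)|)\to0$, and by Step 2 both tend to zero. By induction, $\sigma(s_n+g)\to\bar\sigma$ for every fixed $g\in\mathcal G$.

This implies that $\min_{\mathcal C\cap[s_n-1,s_n]}\sigma\to\bar\sigma$. For rational $\theta$, only finitely many $g$ are involved. For irrational $\theta$ and any $\epsilon>0$, choose finitely many $g\in\mathcal G$ such that the intervals $[g,g+\epsilon]$ cover $[-1,0]$, and use (A.4). Now (A.3) gives $\sigma\ge\bar\sigma$ on $\mathcal C$. So $\sigma$ is constant on each such $\mathcal C$, and $\alpha\equiv0$. ∎

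### A.2 Proof of Corollary 1

Fix $X$ and normalize $\eta(0)=0$. Since $a(u)\to\infty$ as $u\to\infty$,

$$T_d(y):=\Pr(Y>y,S=1\mid D=d)\sim\Pr(U>y-\eta(d))\qquad(y\to\infty).$$

Thus $T_d(y+c)/T_0(y)\to1$ for $c=\eta(d)$. If this also held for some $c'\ne c$, then $\Pr(U>y+|c-c'|)/\Pr(U>y)\to1$, which contradicts the exponential moment. So $\eta(d)$ is identified, and $U$ is observed whenever $S=1$. Apply Theorem 1 to $W=U$, with three values of $(D,Z)$ that have distinct selection probabilities as the instrument. ∎

### A.3 Proof of Theorem 2

Normalize $b_0=\tilde b_0=0$, $b_3=\tilde b_3=1$, $\mathcal I=[0,T]$, and $\tilde{\mathcal I}=[0,\tilde T]$, where $T,\tilde T\ge2$. The functions $A(t)=L(t)-L(t+1)$ and $\tilde A(s)=\tilde L(s)-\tilde L(s+1)$ are continuous and strictly decreasing. By (2), $A(a)=\tilde A(\tilde a)$ almost surely. Hence $a=\psi(\tilde a)$, where $\psi=A^{-1}\circ\tilde A$ is an increasing homeomorphism from $\tilde{\mathcal I}$ onto $\mathcal I$.

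Put $H(t)=\tilde L(\psi^{-1}(t))-L(t)$, so that $h=H(a)$. By (2) and continuity,

$$\tilde L(s+\tilde b_j)=L(\psi(s)+b_j)+H(\psi(s))\qquad\text{for all }s\in\tilde{\mathcal I}\text{ and all } j .$$

For $s\in[0,\tilde T-1]$, let $t_i=\psi(s+\tilde b_i)$. Then $L(t_i+b_j)+H(t_i)=\tilde L(s+\tilde b_i+\tilde b_j)$ is symmetric in $i$ and $j$. Therefore $\Lambda_{ij}=H(t_j)-H(t_i)$, and (3) holds. The $t_i$ are distinct, so Lemma 1 gives $t_i=t_0+b_i$. It follows that $\Lambda_{ij}=0$, that is, $H(t_0+b_i)=H(t_0)$.

As $s$ runs through $[0,\tilde T-1]$, the point $t_0$ runs through $[0,T-1]$. Taking $i=3$ shows that $H$ extends to a continuous function of period one. Since $[0,T-1]$ contains a full period, this extension also has periods $b_1$ and $b_2$. One of them is irrational, so $H$ is constant. Finally, $\int e^h\,dP=1$ gives $h=0$. ∎

### A.4 Proof of Theorem 3

**(a)** Take $b_0=0$ and write $b=b_1$. Let $\zeta$ be small in a fixed finite-dimensional subspace of $C_c^\infty(\mathbb R)$. Then $L_\zeta=L+L'\zeta$ defines a link that satisfies Assumption 4. Put

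$$A_\zeta(s)=L_\zeta(s)-L_\zeta(s+b),\qquad s_\zeta=A_\zeta^{-1}\circ A_0,\qquad H_\zeta=L_\zeta\circ s_\zeta-L .$$

The map $s_\zeta$ is a diffeomorphism of $\mathbb R$, and $H_\zeta$ vanishes outside a fixed compact set. Equation (2) holds with $\tilde L=L_\zeta$, $\tilde a=s_\zeta(a)$, and $d\tilde P=e^{H_\zeta(a)}dP$. It remains to control the mass and the mean of $\tilde P$.

Differentiate $L_\zeta(s_\zeta(t)+b_z)=L(t+b_z)+H_\zeta(t)$ at zero in the direction $\zeta$, for $z=0,1$, and eliminate the derivative of $s_\zeta$. With $\mathcal R=-1/L'=\Phi/\phi$, this gives

$$\dot H(t)=c(t)\{\zeta(t)-\zeta(t+b)\},\qquad c(t)=1/\{\mathcal R(t+b)-\mathcal R(t)\}.$$

The function $c$ is positive and decreasing, because $\mathcal R$ is increasing and convex (see Appendix B.2).

Suppose that $\zeta\mapsto(E[\dot H(a(Y))],E[Y\dot H(a(Y))])$ did not map $C_c^\infty$ onto $\mathbb R^2$. Let $f_a$ be the normal density of $a(Y)$. Then $p\,c\,f_a$ would have period $b$ for some nonzero affine function $p$. This is impossible, as it tends to zero at $+\infty$. By the inverse function theorem on a suitable two-dimensional subspace, $(\int d\tilde P,\int y\,d\tilde P)$ covers a neighborhood of $(1,E[Y])$.

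**(b)** Take $b=(-1,0,\theta)$ and $\mathcal I=[0,T]$, and define $A,B$ as in A.1. Let $\zeta\ne0$ be smooth with compact support in $(0,\min(1,\theta))$. Put $L_\epsilon=L+\epsilon\zeta$ on $(-\infty,\theta]$, and continue it by

$$L_\epsilon(s+\theta)=L_\epsilon(s)-B\big(A^{-1}(A_\epsilon(s))\big),\qquad A_\epsilon(s)=L_\epsilon(s-1)-L_\epsilon(s),\qquad 0\le s\le T+1 .$$

This takes finitely many steps of length $\theta$. The function $L$ satisfies the same recursion, and $L_\epsilon=L$ near $-1$, $0$, and $\theta$. So for small $\epsilon$, $L_\epsilon$ is well defined and smooth, and it tends to $L$ with all derivatives as $\epsilon\to0$.

For $t\in[0,T]$, let $s(t)=A_\epsilon^{-1}(A(t))$ and $H(t)=L_\epsilon(s(t)-1)-L(t-1)$. Then $s(0)=0$, $s(T)\to T$, and

$$L_\epsilon(s(t)+b_z)=L(t+b_z)+H(t),\qquad z=0,1,2 .$$

We have $H(0)=0$. If $\zeta(s(t))\ne0$, then $A(t)=A(s(t))-\epsilon\zeta(s(t))$. So $s(t)\ne t$, and $H(t)=L(s(t)-1)-L(t-1)\neq0$. Thus $H$ is not constant.

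Let $c_\epsilon=-\log\int e^{H(a)}dP$, which tends to zero. Let $\omega$ be a smooth cutoff that equals one on $[-1,T+\theta+\frac12]$ and has support in $(-2,T+\theta+1)$. For small $\epsilon\neq0$, the required structure is

$$\tilde L=L+\omega\,(L_\epsilon+c_\epsilon-L),\qquad \tilde a=s(a),\qquad d\tilde P=e^{H(a)+c_\epsilon}dP .$$

**(c)** Take $b_0=0$. All thresholds are multiples of some $\gamma>0$. Let $\zeta$ be smooth and nonconstant with period $\gamma$. Let $\omega$ be a compactly supported smooth cutoff that equals one on $\mathcal I+[0,b_{K-1}]$. Take $\tilde a=a$, $\tilde L=L+\omega(\epsilon\zeta+c_\epsilon)$, and $h=\epsilon\zeta(a)+c_\epsilon$, where $\epsilon\ne0$ is small and $c_\epsilon$ normalizes $\tilde P$. ∎

### A.5 Proof of Theorem 4

Normalize $\mathcal I=[0,T]$ with $T\ge2$. Put $e_z=\hat g_z-g_z$, $r_n=N^4n^{-1/2}$, and $\eta_n=N^6r_n$. By Assumption 7(c), $\eta_n^2=o(n^{-1/2})$. Let $\mathcal P_N$ be the polynomials of degree at most $N$, and let $\Pi$ be the $L^2[0,1]$ projection onto them.

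We use two standard facts. First, the Nikolskii and Markov inequalities give $\|p\|_{C^1}\le CN^3\|p\|_2$ on $\mathcal P_N$. Second, for $g\in C^\infty[0,1]$, the error $\|g-\Pi g\|_{C^1}$ decays faster than any power of $N$, and hence of $n$.

**Step 1: The densities.** We have $\|\hat g_z-\Pi g_z\|_2=O_p(\sqrt{N/n})$, so $\|e_z\|_{C^1}=O_p(r_n)$. Let $\xi_{z,n}\to\xi_z$ in $L^2$ be deterministic. Then $\int\xi_{z,n}\hat g_z$ is the mean of $S\,(\Pi\xi_{z,n})(Y)$ over the group $Z=z$, and $\Pi\xi_{z,n}\to\xi_z$ in $L^2$. Since $g_z$ is bounded, Chebyshev's inequality and the central limit theorem give

$$\sqrt n\sum_z\int\xi_{z,n}e_z\to \mathcal N\Big(0,\sum_z\frac{\operatorname{Var}(S\xi_z(Y)\mid Z=z)}{\Pr(Z=z)}\Big). \tag{A.7}$$

**Step 2: The quadruples.** For given $v$, parametrize the feasible quadruples by their three gaps $y_i-y_{i-1}$, with $y_0=v\{1-(y_3-y_0)\}$. The gaps range over a compact simplex.

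Along the curve $y_i=a^{-1}(t+b_i)$, $t\in[0,T-1]$, the quantity $v=y_0/(y_0+1-y_3)$ increases from zero to one with positive derivative. So by Lemma 1, for each $v$ the population equations have exactly two roots. One has zero gaps. The other, $y(v)$, has gaps in the interior of the simplex, and each $y_i(\cdot)$ is a diffeomorphism onto its image. The Jacobian with respect to the gaps is invertible at $y(v)$, because the only kernel direction in Lemma 1 changes $v$.

Take logarithms in (4). The sample equations differ from the population equations by $O_p(r_n)$ in $C^1$. By compactness and the inverse function theorem, the following holds for all $v$ with probability tending to one. There is exactly one sample root in a small fixed neighborhood of $y(v)$, and all other roots have gaps near zero. The algorithm therefore selects the former. A Taylor expansion gives, uniformly in $v$,

$$\hat y_j(v)-y_j(v)=\sum_{i,z}c_{jiz}(v)\,e_z(y_i(v))+O_p(r_n^2),$$

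with continuous deterministic coefficients $c_{jiz}$.

Let $u$ be $\log F(a(\cdot))$, centered to have integral zero. Then $u(y_j)-u(y_0)=\log(g_j/g_0)(y_0)$ along $y(v)$. Hence, uniformly in $v$,

$$\log\frac{\hat g_j(\hat y_0)}{\hat g_0(\hat y_0)}-u(\hat y_j)+u(\hat y_0)=(\mathcal Ee)_j(v)+O_p(r_n^2). \tag{A.8}$$

Here $(\mathcal Ee)_j(v)$ is again a linear combination of the $e_z(y_i(v))$ with continuous coefficients, so $\mathcal E$ is bounded on $L^2$. Multiplying all $g_z$ by a common function changes neither the roots nor the ratios. Thus $\mathcal Ee=0$ whenever $e_z=\zeta g_z$ for a common smooth $\zeta$.

**Step 3: A small divisor inequality.** Define the bounded operator $\mathcal D:L^2[0,1]\to L^2[0,1]^3$ by $(\mathcal Dp)_j(v)=p(y_j(v))-p(y_0(v))$. We claim that

$$\Big|\int\chi p\Big|\le C\|\chi\|_{C^1}\|\mathcal Dp\|_2\qquad\text{for all }p\in L^2\text{ and all }\chi\in C^1\text{ with }\int\chi=0. \tag{A.9}$$

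Change variables to $t=a(y)$ and absorb the Jacobian into $\chi$. Then $\|\mathcal Dp\|_2^2$ is within constant factors of

$$\lambda^2=\sum_{j=1}^3\int_0^{T-1}|p(t+b_j)-p(t)|^2dt .$$

Let $\bar p$ be the extension of $p|_{[0,1)}$ with period one, and let $\bar p_k$ be its Fourier coefficients. Telescoping with $b_3=1$ gives $\|p-\bar p\|_{L^2[0,T]}\le C\lambda$. Since $T\ge2$, it follows that $\|\bar p(\cdot+b_j)-\bar p\|_{L^2[0,1]}\le C\lambda$. By Parseval's identity, $\sum_{k\neq0}\gamma_{|k|}^2|\bar p_k|^2\le C\lambda^2$.

The integral $\int_0^T\chi(t)e^{2\pi ikt}dt$ vanishes for $k=0$. For $k\ne0$, integration by parts bounds it by $C\|\chi\|_{C^1}/|k|$. The Cauchy–Schwarz inequality and Assumption 7(b) now give (A.9).

We draw two conclusions. First, taking $\chi=p$ yields

$$\|p\|_{C^1}\le CN^6\|\mathcal Dp\|_2\qquad\text{for }p\in\mathcal P_N\text{ with }\int p=0. \tag{A.10}$$

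Second, fix $\chi(y)=(y-\mu)f(y)$ from now on. By the Riesz theorem there is $\omega$ in the closure of the range of $\mathcal D$ such that $\int\chi p=\langle\omega,\mathcal Dp\rangle$ for all $p$. Let $\omega_n=\mathcal Dq_n$ be its projection onto $\mathcal D\mathcal P_N$, with $\int q_n=0$. As polynomials are dense, $\omega_n\to\omega$.

**Step 4: Linearization.** Define $\hat{\mathcal D}$ like $\mathcal D$, with $\hat y$ in place of $y$. By (A.10), uniformly over centered $p\in\mathcal P_N$,

$$\|(\hat{\mathcal D}-\mathcal D)p\|_2=O_p(\eta_n)\|\mathcal Dp\|_2 .$$

By (A.8), $\hat p=\hat u-\Pi u$ minimizes $\|\hat{\mathcal D}p-e^*\|_2$ over centered $p\in\mathcal P_N$, where $e^*=\mathcal Ee+O_p(r_n^2)$. Hence $\|\hat{\mathcal D}\hat p\|_2\le\|e^*\|_2=O_p(r_n)$. It follows that $\|\mathcal D\hat p\|_2=O_p(r_n)$ and $\|\hat p\|_\infty=O_p(\eta_n)$. The normal equations give

$$\int\chi\hat p=\langle\mathcal Dq_n,\mathcal D\hat p\rangle=\langle\hat{\mathcal D}q_n,e^*\rangle+O_p(\eta_nr_n)=\langle\omega_n,\mathcal Ee\rangle+O_p(\eta_nr_n).$$

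Because $f$ is proportional to $g_0e^{-u}$, expanding the ratio that defines $\hat\mu$ yields

$$\hat\mu-\mu=\int\chi\Big(\frac{e_0}{g_0}-\hat p\Big)+O_p(\eta_n^2)=\sum_z\int\xi_{z,n}e_z+o_p(n^{-1/2}).$$

Here $\xi_n=(\chi/g_0,0,0,0)-\mathcal E^*\omega_n$ converges in $L^2$ to a limit $\xi$. Now (A.7) gives asymptotic normality.

For $e_z=(y-\mu)g_z$ we have $\sum_z\int\xi_ze_z=\operatorname{Var}(Y)>0$, so some $\xi_z$ is nonzero. Given $Z=z$, the variable $S\xi_z(Y)$ is then zero with positive probability and nonzero with positive probability. Thus $\sigma^2>0$.

Finally, conditional on all $(D_i,X_i)$, the cell estimators are independent and have the limits just derived. Combining this with the central limit theorem for $n^{-1}\sum_i(\mu_{d,X_i}-\mu_{d',X_i})$ gives the result for $\hat\Delta$. ∎

## B The curvature condition

### B.1 Proof of Lemma 1

Both kinds of quadruples clearly solve (3). For the converse we assume $\mathcal S'<0$. If $\mathcal S'>0$, all comparisons derived from this sign in Steps 1 and 3 are reversed, and the conclusion is the same.

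Write $m=L'$, which is strictly increasing, and define $R$ by $R(m(u))=\rho(u)$. Then $R'(m)=(\log\rho)'$, $R''(m)=(\log\rho)''/\rho$, and $R'''(m)=\mathcal S'/\rho^2<0$. Let $[u_1,u_2,u_3]$ denote the second divided difference of $R$ at $m(u_1),m(u_2),m(u_3)$. It is decreasing in each argument.

**Step 1: A reflection inequality.** For $\alpha<\beta$, put

$$k(u)=\frac{\rho(u)}{\{m(u)-m(\alpha)\}\{m(\beta)-m(u)\}}.$$

We claim that

$$k(u)<k(\alpha+\beta-u)\qquad\text{for }\alpha<u<(\alpha+\beta)/2. \tag{B.1}$$

Translate so that $\alpha=-\beta$. The functions $\varphi_1=\{m-m(\alpha)\}\rho^{-1/2}$ and $\varphi_2=\{m(\beta)-m\}\rho^{-1/2}$ are positive on $(\alpha,\beta)$ and solve $\varphi''=-\frac12\mathcal S\varphi$. Moreover, $k=1/(\varphi_1\varphi_2)$ and $\varphi_1'\varphi_2-\varphi_1\varphi_2'=w$, where $w=m(\beta)-m(\alpha)$.

Put $\varphi_*(u)=\varphi_2(-u)$ and $k_*(u)=k(-u)$. Then $(\log k)'=wk-2(\log\varphi_1)'$ and $(\log k_*)'=wk_*-2(\log\varphi_*)'$. So $Q=\log(k_*/k)$ satisfies

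$$Q'=w(k_*-k)+2\{\log(\varphi_1/\varphi_*)\}' .$$

The function $\varphi_1'\varphi_*-\varphi_1\varphi_*'$ vanishes at $\alpha$. Its derivative is $\frac12\{\mathcal S(-u)-\mathcal S(u)\}\varphi_1\varphi_*$, which is negative on $(\alpha,0)$. Hence $\{\log(\varphi_1/\varphi_*)\}'<0$ on $(\alpha,0]$, and $Q'<0$ at every zero of $Q$ in that interval. Since $Q(0)=0$, there is no other zero, and $Q>0$ on $(\alpha,0)$. This proves (B.1).

**Step 2: Ordering.** Call $\iint\rho(t+b)\,db\,dt$ over a rectangle its area. Let $J_{il}$ be the area of $[t_{i-1},t_i]\times[b_{l-1},b_l]$. The mixed second differences of the antisymmetric matrix $\Lambda$ are $J_{il}-J_{li}$. So (3) is equivalent to the symmetry of $J$, and also to the vanishing of all cycle sums of $\Lambda$.

Suppose that (3) holds. If $t_{i-1}=t_i$, then row $i$ of $J$ vanishes. Column $i$ then vanishes too, so all $t_i$ are equal. We may thus assume $t_0<t_1<t_2<t_3$. Put $c_i=t_i-b_i$ and

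$$m_{ij}=\int_0^1m\big((1-v)(t_i+b_j)+v(t_j+b_i)\big)\,dv .$$

Then $\Lambda_{ij}=m_{ij}(c_i-c_j)$, and $m_{ij}$ is symmetric and strictly increasing in each index. For $i<j<l$, the cycle equation reads

$$(m_{il}-m_{ij})(c_j-c_i)=(m_{jl}-m_{il})(c_l-c_j). \tag{B.2}$$

So $c_j-c_i$ and $c_l-c_j$ have the same sign. This argument applies to any three increasing values of $t$ and three increasing values of $b$ whose two off-diagonal rectangles have equal area.

Thus $(c_i)$ is constant or strictly monotone. Suppose that it is not constant. Exchanging the roles of $t$ and $b$ only transposes $J$, so we may assume $c_0<c_1<c_2<c_3$. We show that $J_{13}<J_{31}$, which is a contradiction.

**Step 3: Comparison of the corner rectangles.** For $\eta\in[0,J_{23}]$, define $b\in[b_2,b_3]$ and $t_*\in[t_2,t_3]$ by requiring that $[t_1,t_2]\times[b_2,b]$ and $[t_2,t_*]\times[b_1,b_2]$ both have area $\eta$. By Step 2, $t_*-b\ge c_2>c_1$. Put

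$$r(\eta)=\frac{m(t_1+b)-m(t_1+b_2)}{m(t_1+b_2)-m(t_1+b_1)},\qquad r_*(\eta)=\frac{m(t_*+b_1)-m(t_2+b_1)}{m(t_2+b_1)-m(t_1+b_1)} .$$

Since $db/d\eta=1/\{m(t_2+b)-m(t_1+b)\}$,

$$r'(\eta)=\frac{\rho(t_1+b)}{\{m(t_1+b_2)-m(t_1+b_1)\}\{m(t_2+b)-m(t_1+b)\}},$$

and symmetrically for $r_*$. With $\alpha=t_1+b_1$ and $\beta=t_2+b_2$, inequality (B.1) gives

$$r'(0)=k(t_1+b_2)<k(t_2+b_1)=r_*'(0).$$

Differentiating once more,

$$(\log r')'=-[t_1+b,\ t_1+b,\ t_2+b]\ \le\ -[t_*+b_1,\ t_*+b_1,\ t_*+b_2]=(\log r_*')',$$

because $t_*+b_j\ge t_j+b$ for $j=1,2$. As $r(0)=r_*(0)=0$, we obtain $r(J_{23})<r_*(J_{23})$. At this endpoint $b=b_3$ and $t_*=t_3$, since $J_{23}=J_{32}$.

Next, for $\xi\in[0,J_{12}]$, define $t\in[t_0,t_1]$ and $b_*\in[b_0,b_1]$ by requiring that $[t,t_1]\times[b_1,b_2]$ and $[t_1,t_2]\times[b_*,b_1]$ both have area $\xi$. By Step 2, $t-b_*\le c_1$. Put

$$q(\xi)=\frac{m(t+b_3)-m(t+b_2)}{m(t+b_3)-m(t+b_1)},\qquad q_*(\xi)=\frac{m(t_3+b_*)-m(t_2+b_*)}{m(t_3+b_*)-m(t_1+b_*)} .$$

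Their initial values are $r/(1+r)$ and $r_*/(1+r_*)$, evaluated at $J_{23}$. So $q(0)<q_*(0)$. Since $dt/d\xi=-1/\{m(t+b_2)-m(t+b_1)\}$, and symmetrically for $b_*$,

$$(\log q)'=-[t+b_1,\ t+b_2,\ t+b_3]\ \le\ -[t_1+b_*,\ t_2+b_*,\ t_3+b_*]=(\log q_*)',$$

because $t_j+b_*\ge t+b_j$ for $j=1,2,3$. Hence $q<q_*$ throughout. Using $J_{12}=J_{21}$,

$$J_{13}=\int_0^{J_{12}}\frac{q}{1-q}\,d\xi<\int_0^{J_{12}}\frac{q_*}{1-q_*}\,d\xi=J_{31}.$$

This proves the first assertion of the lemma.

**Step 4: The Jacobian.** At $t_i=c+b_i$ we have $m_{ij}=m(u_{ij})$, where $u_{ij}=c+b_i+b_j$. The derivative of $\Lambda_{ij}$ in a direction $v\in\mathbb R^4$ is $m_{ij}(v_i-v_j)$, so constant vectors lie in the kernel. A nonconstant kernel vector $v$ is strictly monotone, as in (B.2). The cycles $(0,1,l)$ for $l=2,3$ and $(i,2,3)$ for $i=0,1$ give

$$(m_{0l}-m_{01})(v_l-v_0)=(m_{1l}-m_{01})(v_l-v_1),$$
$$(m_{23}-m_{i2})(v_2-v_i)=(m_{23}-m_{i3})(v_3-v_i).$$

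Each line determines the cross ratio $(v_2-v_0)(v_3-v_1)/\{(v_2-v_1)(v_3-v_0)\}$. Equating the two expressions gives

$$\Theta(u_{02})+\Theta(u_{13})=\Theta(u_{03})+\Theta(u_{12}),\qquad \Theta(u)=\log\frac{m(u)-m_{01}}{m_{23}-m(u)} .$$

Take $\alpha=u_{01}$ and $\beta=u_{23}$, with midpoint $\bar u$. Then $\Theta'=wk$. By (B.1), $\Theta(\bar u+s)+\Theta(\bar u-s)$ is strictly monotone in $s\ge0$. Both $(u_{02},u_{13})$ and $(u_{03},u_{12})$ are symmetric about $\bar u$. Their widths are $(b_1-b_0)+(b_3-b_2)$ and $|(b_1-b_0)-(b_3-b_2)|$, which differ. This is a contradiction. ∎

### B.2 The probit link

For $F=\Phi$ we have $L'=-1/\mathcal R$, where

$$\mathcal R(t)=\frac{\Phi(t)}{\phi(t)}=\int_0^\infty e^{tx-x^2/2}dx .$$

Thus $\mathcal R$ is increasing and convex, and $\rho=\mathcal R'/\mathcal R^2>0$. As $t\to-\infty$, we have $\mathcal R\sim1/|t|$ and $\mathcal R'\sim1/t^2$. So $\rho\to1$, and Assumption 4 holds.

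Let $\lambda=\log\mathcal R'$. Then $\mu=\lambda'$ and $v=\lambda''$ are the mean and variance of the density proportional to $xe^{tx-x^2/2}$ on $(0,\infty)$. Integration by parts gives $v=2+t\mu-\mu^2$. The Schwarzian derivative is invariant under Möbius maps, so $\mathcal S=v-\mu^2/2$. Differentiating twice,

$$\mathcal S'=\mu+(t-3\mu)v,\qquad \mathcal S''=(t-3\mu)\mathcal S'-2v(v+\mu^2).$$

Hence $\mathcal S'e^{3\lambda-t^2/2}$ is strictly decreasing. For $t\le0$ we have $v+\mu^2\le2$ and $\lambda\le\lambda(0)$, so this function tends to zero as $t\to-\infty$. Therefore $\mathcal S'<0$ on $\mathbb R$, and Assumption 6(a) holds. ∎
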